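# Hedge against Best Responses: A Sharp Learning-rate Threshold for Selecting the Proper Equilibrium in Two-player Zero-sum Games

Claude

*Autonomous unpublished manuscript*

**Abstract:** A zero-sum game can have many Nash equilibria (NE), and some of them fail to punish the opponent's mistakes. We determine exactly when the asymmetric paradigm of Hedge against best responses selects Myerson's proper equilibrium. Let the payoffs lie in $[0,1]$ and let the learning rates $\eta_t$ be non-increasing. We prove that the average of the best responses converges to the responder's set of proper strategies in every finite game if and only if $t\eta_t\to\infty$ and $\limsup t\eta_t/\ln t\le1$. Every other schedule has a non-optimal or weakly dominated limit point in a game of size at most $3\times4$. The successful schedules have error $O(1/(T\eta_T))$, and in general their full averages cannot beat order $1/\ln T$. A doubling trick with tail averaging overcomes this barrier and attains a polynomial rate, whose exponent and constant depend on the game. Finally, if $\liminf t\eta_t/\ln t>1$, it is undecidable whether the proper strategy is selected in a given game.

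**Key Words:** Proper equilibrium, Equilibrium selection, Asymmetric paradigm, Doubling trick, Hedge algorithm

## 1 Introduction

All NE strategies of a two-player zero-sum game guarantee the same value, but they can perform very differently against an opponent who errs. Dresher [6] proposed to exploit errors lexicographically: among the optimal strategies, punish the opponent's mildest mistake as much as possible, then the next mildest, and so on. Van Damme [20] showed that this rule yields exactly the proper equilibria of Myerson [16]. They can be computed by a sequence of linear programs [14].

Learning offers a simpler way to solve games. Hedge in self-play can fail to converge in the last iterate [3], which has led to optimistic variants [5]. An alternative is to let one player run Hedge while the other best-responds [7]. Guo, Mu and Yang [9] proved that this system is eventually periodic for a class of rational games. Guo and Mu [8] added a doubling trick to obtain their DTHBR paradigm for last-iterate convergence. Both results assume a unique interior NE, and [8] asks what happens with multiple or non-interior equilibria. In such games one also wants to know which equilibrium is found.

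Different solvers select different equilibria [13], and iterative methods for refinements usually insert trembles explicitly [4]. Two results are known for Hedge against best responses. Syed [19] gave $3\times4$ games in which a constant learning rate misses the lexicographic optimum. Abernethy, Schapire and Syed [1], in the work closest to ours, discovered that the rate $c/t$ repairs this. With that rate the system is the Frank–Wolfe method for one fixed exponential loss, and it approaches the lexicographic optimum when both $c$ and the horizon are taken large. Their analysis requires an optimization error exponentially small in $c$, while the bias of the loss minimizer is in general of order $1/c$. The reduction to a fixed loss does not apply to constant rates or to doubling tricks.

We settle the selection question for all non-increasing schedules, with no smoothness condition. For payoffs in $[0,1]$, the threshold is $\eta_t=\ln t/t$, with constant exactly one. The outcome is all or nothing: a schedule whose limits are optimal and undominated in small games already selects proper strategies in all games. We then use phases of constant rate to obtain a polynomial convergence rate, with a game-dependent exponent, in place of a logarithmic one. Lastly, schedules that stay a constant factor above the threshold make selection undecidable. Noncomputability results for symmetric learning dynamics in general games appear in [2, 10].

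**Paper Organization:** Section 2 recalls proper strategies and the Hedge algorithm. Section 3 states the threshold theorem, the doubling paradigm and the undecidability result. Section 4 contains the proofs. Section 5 discusses limitations and open problems.

## 2 Preliminary

### 2.1 Zero-sum game

Player X chooses a row of an $n\times m$ matrix $A$ and maximizes $x^TAy$. Player Y chooses a column and minimizes it. The value of the game is $v^*$. All norms and distances are $\ell_1$. A subscript that is a set of rows restricts a vector or an inner product to that set.

Let $P=\{Ay\}$ be the polytope of payoff vectors of Player Y's mixed strategies. There is a unique $u^*\in P$ whose decreasing rearrangement is lexicographically smallest [1, Theorems 1 and 2]. The *proper strategies* of Player Y form the set
$$Y^\circ=\{y:Ay=u^*\}.$$
Those of Player X are defined symmetrically. A profile is a proper equilibrium exactly when both strategies are proper [20, Section 3.5]. A strategy $y$ is *weakly dominated* if $Ay'\le Ay$ and $Ay'\ne Ay$ for some $y'$. Proper strategies are optimal and are not weakly dominated.

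Let $v^*=v_1>\dots>v_L$ be the distinct entries of $u^*$, called *levels*. Put
$$I_k=\{i:u_i^*=v_k\},\qquad H_k=I_1\cup\dots\cup I_k,\qquad \gamma=\min_{k<L}(v_k-v_{k+1}),$$
with $H_0=\emptyset$, and $\gamma=1$ if $L=1$.

We repeatedly use *Hoffman's bound* [11]. For each matrix $F$ there is a constant $C_F$ such that the distance from any point $p$ to any nonempty polyhedron $\{q:Fq\le b\}$ is at most $C_F\|(Fp-b)^+\|$. In particular, $\operatorname{dist}(y,Y^\circ)\le C\|Ay-u^*\|$.

### 2.2 Hedge algorithm

Given positive learning rates $\eta_t$, the Hedge algorithm plays
$$x_{i,t}=\frac{\exp(\eta_tz_{i,t})}{\sum_{i'}\exp(\eta_tz_{i',t})},\qquad z_t=\sum_{\tau<t}Ay_\tau .\tag{1}$$
As in [8], the current rate multiplies the entire cumulative payoff.

Let $R$ be a nonempty set of rows, and let $\pi_t$ be $x_t$ conditioned on $R$. For non-increasing rates, the be-the-leader argument [12] gives
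$$\max_{i\in R}z_{i,T}\le\sum_{t=2}^T\langle\pi_t,Ay_{t-1}\rangle+\frac{\ln n}{\eta_T}.\tag{2}$$
Indeed, $\pi_t$ attains $F_t=\max_\pi\{\langle\pi,z_t\rangle-D_{KL}(\pi\|\mathrm{unif}_R)/\eta_t\}$. Hence $F_t\le F_{t-1}+\langle\pi_t,Ay_{t-1}\rangle$, while $F_1=0$ and $F_T\ge\max_Rz_{i,T}-\ln n/\eta_T$.

## 3 A Sharp Threshold for Selecting the Proper Equilibrium

Two assumptions hold throughout.

**Assumption 1:** All entries of $A$ lie in $[0,1]$.

**Assumption 2:** The schedule $(\eta_t)$ is positive and non-increasing.

Assumption 1 only fixes the scale. Nothing is assumed about the equilibria.

Player X follows (1), and Player Y chooses any $y_t\in\arg\min_yx_t^TAy$. Following [9], we call this the *Hedge-myopic system*. Write $\bar y_T=\frac1T\sum_{t\le T}y_t$.

**Theorem 1.** *Under Assumptions 1 and 2, the following properties of a schedule are equivalent.*

*(a) In every game and for every choice of best responses, $\operatorname{dist}(\bar y_T,Y^\circ)\to0$.*

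*(b) In every game with $n\le3$ and $m\le4$, for some choice of pure best responses, all limit points of $\bar y_T$ are optimal and not weakly dominated.*

*(c) $t\eta_t\to\infty$ and $\limsup_{t\to\infty}t\eta_t/\ln t\le1$.*

*When they hold, $\operatorname{dist}(\bar y_T,Y^\circ)\le C/(T\eta_T)$, where $C$ depends only on the game and the schedule. There is also a $2\times2$ game in which every schedule has $\operatorname{dist}(\bar y_{2T},Y^\circ)\ge\min\{1,1/(T\eta_T)\}$.*

Sufficiency follows from a finite-time statement, which also shows how many levels a larger rate is guaranteed to get right.

**Theorem 2.** *Let Assumptions 1 and 2 hold, and let $1\le K\le L$ and $T_0\le\infty$. Suppose that*
$$\sum_{t=1}^T\eta_t\exp\big((v_1-v_K)(t-1)\eta_t\big)\le\frac B{\eta_T}\qquad\text{for all }T\le T_0.\tag{3}$$
*Then $\|(A\bar y_T-u^*)_{H_K}\|\le C/(T\eta_T)$ for all $T\le T_0$, where $C$ depends only on $A$ and $B$.*

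**Remark 1.** If $\limsup t\eta_t/\ln t<c$ and $c(v_1-v_K)<1$, the left side of (3) is $O(T^{c(v_1-v_K)}\ln^2T)=O(1/\eta_T)$. So (3) holds with $T_0=\infty$. Thus a rate asymptotic to $c\ln t/t$ gets right every level that is less than $1/c$ below the value.

**Remark 2.** A constant rate $\eta<1$ satisfies (3) with $K=L$ and $B=1$ up to time $\eta^{-1}\ln(1/\eta)$. Therefore
$$\operatorname{dist}(\bar y_T,Y^\circ)\le \frac{C}{\eta T}\qquad\text{for }T\le\frac1\eta\ln\frac1\eta ,$$
with $C$ depending only on $A$. A small constant rate therefore passes close to the proper strategies even when it leaves them later. For boosting with a small fixed step, this gives the lexicographic margin limit that Rosset, Zhu and Hastie [17] obtained for the explicitly regularized path.

### 3.1 A doubling paradigm with a polynomial rate

By Theorem 1, any schedule that always selects proper strategies has error at least of order $1/\ln T$ in a fixed game. We avoid this barrier by holding the rate constant over phases of doubling length and discarding the first half of each phase. The cumulative payoff is never reset.

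> **Algorithm 1: Doubling with tail averaging**
>
> **Initialization:** play stage 1 with $\eta_1=1/8$;
>
> **for** $\ell=1,2,\dots$ **do**
>
> 1. Set $\eta=\ell\,2^{-\ell-2}$, $T'=3\cdot2^{\ell-1}$ and $T=2^{\ell+1}-1$.
> 2. For $t=2^\ell,\dots,T$, compute $x_t$ by (1) with $\eta_t=\eta$, and take a best response $y_t$.
> 3. If $\ell\ge2$, **output** $x_T$ and $\hat y_T=\frac1{T-T'}\sum_{t=T'}^{T-1}y_t$.

**Theorem 3.** *For every game satisfying Assumption 1 there is a constant $C$ such that all outputs of Algorithm 1 satisfy*
$$v^*-\min_yx_T^TAy\le CT^{-\gamma/2},\qquad \operatorname{dist}(\hat y_T,Y^\circ)\le CT^{-\gamma/(5\cdot2^L)}.$$

A second run with the roles exchanged approximates a proper strategy of Player X. The two runs together approach the set of proper equilibria at a polynomial rate.

### 3.2 Above the threshold

The next result covers constant rates and rates of order $t^{-1/2}$, the order used in [8].

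**Theorem 4.** *Fix a schedule satisfying Assumption 2 with $\liminf t\eta_t/\ln t>1$. From a two-counter machine one can compute a rational game satisfying Assumption 1 in which Player Y has a unique proper strategy $y^\circ$ and a unique best response at each stage. If the machine halts, then $\bar y_T\to y^\circ$. Otherwise, no action in the support of $y^\circ$ is ever played. Consequently, it is undecidable whether $\bar y_T$ converges to $Y^\circ$ in a given game.*

## 4 Proofs of the Main Results

The proof of Theorem 2 goes down the levels. Once the rows in $H_k$ receive their proper payoffs, we want to apply (2) to the remaining rows alone. The obstacle is that those rows have tiny weights, so each best response is driven mainly by $H_k$. We show that the influence of $H_k$ telescopes, using a storage function in the sense of dissipative systems [21].

### 4.1 Notation and elementary lemmas

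In Sections 4.1–4.3 we assume (3) and consider only stages up to $T_0$. The positive constants $C,c$ depend only on $A,B$ and may change from line to line. Define
$$g^j=Ae_j-u^*,\qquad g_t=Ay_t-u^*,\qquad r_t=\sum_{\tau<t}g_\tau,\qquad \xi_t=\eta_tr_t,$$
$$\lambda_t=(t-1)\eta_t,\qquad \kappa_t=1-\eta_t/\eta_{t-1},\qquad \beta_t=e^{-\gamma\lambda_t},$$
with $\kappa_1=0$. Then
$$\xi_t-\xi_{t-1}=\eta_tg_{t-1}-\kappa_t\xi_{t-1},\qquad \lambda_t-\lambda_{t-1}=\eta_t-\kappa_t\lambda_{t-1}.\tag{4}$$
Condition (3) implies $t\eta_t^2\le B$, so $\eta_t$ and $\eta_t\lambda_{t-1}$ are bounded. On the scale of level $k$, the Hedge weights, the total weight of the lower rows, and the step size are
$$w^k_{i,t}=e^{\lambda_t(u_i^*-v_k)+\xi_{i,t}},\qquad \varepsilon_t^k=\sum_{i\notin H_k}w^k_{i,t},\qquad \sigma_t^k=\eta_te^{\lambda_t(v_1-v_k)}.$$
Each $w_t^k$ is a positive multiple of $x_t$.

Call a sequence $(h_t)$ *negligible* if $\sum_{t\le T}h_t\le C/\eta_T$ for all $T$. A set of stages is negligible if its indicator is. The following sequences are negligible:

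- $\sigma^k_t\ge\eta_t$ for $k\le K$, by (3);
- $\kappa_t/\eta_t$, which equals $1/\eta_t-1/\eta_{t-1}$ for $t\ge2$;
- $\beta_t$, since $\beta_t\le e^{-\gamma(t-1)\eta_T}$ for $t\le T$.

For $0\le k\le L$, let
$$f_k(w)=\min\{\langle w,u-u^*\rangle:u\in P,\ u_{H_k}=u^*_{H_k}\},\qquad \Gamma_k=f_k-f_0.$$
Each $f_k$ is positively homogeneous and 1-Lipschitz, and depends only on coordinates outside $H_k$. Moreover, $f_0\le\dots\le f_L=0$. The best-response rule says that $\langle x_t,g_t\rangle=f_0(x_t)$.

**Lemma 1.** *If $r$ lies in the cone generated by $P-u^*$, then*
$$\|r_{H_k}\|\le C\max_{i\in H_k}r_i\quad(k\ge1),\qquad \max_{i\in I_{k+1}}r_i\ge-C\|r_{H_k}\|\quad(k<L).$$

*Proof.* Suppose that $r_{H_k}\le0$ and $r_{H_k}\neq0$. For small $\theta>0$, the vector $u^*+\theta r$ lies in $P$, and its $|H_k|$ largest entries are still those in $H_k$. None of these has increased and one has decreased, contradicting the choice of $u^*$. The projection of the cone onto $H_k$ is polyhedral, so compactness of its unit sphere gives the first inequality. If $r$ is negative on all of $I_{k+1}$, the first inequality for $k+1$ gives $\|r_{H_{k+1}}\|\le C\|r_{H_k}\|$. This proves the second. ∎

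**Lemma 2.** *If $q_t=e^{\eta_ta_t}\le C$ and $|a_t-a_{t-1}|\le1$ for all $t$, then $|q_t-q_{t-1}|\le C(\eta_tq_t+\kappa_t)$. Moreover,*
$$\langle x_t,g_{t-1}\rangle\le f_0(x_t)+C(\eta_t+\kappa_t).\tag{5}$$

*Proof.* We have $q_{t-1}^{1-\kappa_t}=q_te^{O(\eta_t)}$. Also $|q^{1-\kappa}-q|\le C\kappa$ for $0<q\le C$: differentiate in $\kappa$ when $\kappa\le1/2$, and use boundedness otherwise. This proves the first claim. Taking $a_t=z_{i,t}-\max_{i'}z_{i',t}$ gives $\|x_t-x_{t-1}\|\le C(\eta_t+\kappa_t)$. Then (5) follows from the best-response rule at stage $t-1$. ∎

The next lemma lets a potential argument skip exceptional stages, such as those following a sudden drop of the rate.

**Lemma 3.** *Let $\nu_t\ge0$ be negligible and put $S(s,t)=\sum_{\tau=s+1}^t\eta_\tau(1+\nu_\tau)$. Let $G$ have negligible complement, let $0\le U_t\le C$ on $G$, and let $h_t\le C$ for all $t$. Suppose that consecutive elements $s<t$ of $G$ satisfy $U_t-U_s\le CS(s,t)$, and that*
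$$U_t-U_{t-1}\le\eta_t(C\nu_t-h_t)\qquad\text{whenever }t-1,t\in G.$$
*Then $(h_t)$ is negligible.*

*Proof.* Sum $(U_t-U_s)/\eta_{s+1}$ over consecutive pairs in $G\cap[1,T]$. The multipliers are non-decreasing and at most $1/\eta_T$, so summation by parts bounds this sum below by $-C/\eta_T$. A pair with $t-s\ge2$ contributes at most $C\sum_{\tau=s+1}^t(1+\nu_\tau)$. Here $t-s$ is at most twice the number of skipped stages, so such pairs contribute at most $C/\eta_T$ in total. Hence the sum of $h_t$ over stages with $t-1,t\in G$ is at most $C/\eta_T$. The other stages form a negligible set. ∎

Let $\pi_t^k$ be $x_t$ conditioned on the complement of $H_k$. We will prove three families of statements together.

- **Reg($k$)**, for $0\le k<K$: the sequence $h_t^k=\langle\pi^k_t,g_{t-1}\rangle-f_k(\pi_t^k)$, with $h_1^k=0$, is negligible.
- **Avg($k$)**, for $1\le k\le K$: we have $\|(\xi_t)_{H_k}\|\le C$, and $w^k_{i,t}\le C$ for $i\notin H_{k-1}$. The sequences $\varepsilon^k_t$ and $-f_{k-1}(w_t^k)$ are negligible.
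- **Gap($k$)**, for $0\le k\le K$: we have $\Gamma_k(x_t)\le C\eta_t$ outside a negligible set of stages.

### 4.2 The storage function

Fix $k\ge1$ and assume Avg($1$), …, Avg($k$). Drop the superscript $k$ and write $H=H_k$. Use the negligible sequence
$$\nu_t=\kappa_t/\eta_t+\varepsilon_t+\beta_t+\sigma_t$$
in the definition of $S(s,t)$. Lemma 2 gives
$$|\beta_t-\beta_{t-1}|+\|(w_t-w_{t-1})_{H^c}\|\le C\eta_t\nu_t.\tag{6}$$
By Avg(1), $\|w_t\|$ is within constant factors of $\sigma_t/\eta_t$. So a bound of order $\eta_t$ on $\Gamma_{k'}(x_t)$ is equivalent to a bound of order $\sigma_t$ on $\Gamma_{k'}(w_t)$. Likewise, (5) yields
$$\langle w_t,g_{t-1}\rangle\le f_0(w_t)+C\sigma_t\qquad\text{if }\nu_t\le1.\tag{7}$$

For $b\in\mathbb R^{H^c}$, define $c_j(b)=\langle b,g^j\rangle_{H^c}-f_k(0,b)$ and
$$Q(b)=\{p\in\mathbb R^H:\langle p,g^j\rangle_H+c_j(b)\ge0\text{ for all }j\}.$$
The largest violation of these constraints at $p$ is $\Gamma_k(p,b)$, so $Q(b)=\{p:\Gamma_k(p,b)=0\}$. This set is nonempty by linear programming duality: it consists of the optimal multipliers of the constraint $u_H=u_H^*$.

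We use two choices of a sequence $(b_t)$: either $b_t=(w_t)_{H^c}$ for all $t$, or $b_t=0$ for all $t$. In either case the storage function is
$$V_t=\min_{p\in Q(b_t)}\sum_{i\in H}\frac{(p_i-w_{i,t})^2}{2w_{i,t}}.$$
Let $p_t$ be the minimizer and let $N_t=\|p_t-(w_t)_H\|$. Since $w_{i,t}\ge c$ on $H$, we have $\sqrt{V_t}\le CN_t$.

The weights in $H$ have unbounded ratios. The next bound does not depend on these ratios. It is a polyhedral form of the known boundedness of scaled projections [18].

**Lemma 4.** $\Gamma_k((w_t)_H,b_t)\le N_t\le C\,\Gamma_k((w_t)_H,b_t)$.

*Proof.* Write $w=(w_t)_H$ and $p=p_t$. The first inequality holds because $|g_i^j|\le1$. By Hoffman's bound, some $q\in Q(b_t)$ has $\|q-w\|\le C\Gamma_k(w,b_t)$.

Intersect the cone of feasible directions of $Q(b_t)$ at $p$ with a closed orthant containing $q-p$. Only finitely many cones can arise in this way, and we fix a finite set of nonzero generators for each. Write $q-p=\sum_h\theta_hh$ over these generators, with $\theta_h\ge0$.

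Optimality of $p$ gives $\sum_i(p_i-w_i)h_i/w_i\ge0$ for each generator $h$. Hence some $i$ has $h_i\ne0$ and $(p_i-w_i)h_i\ge0$. In that coordinate, all terms of $q-w=(p-w)+\sum_h\theta_hh$ have the same weak sign, so $\theta_h|h_i|\le|q_i-w_i|$. It follows that $\|q-p\|\le C\|q-w\|$, which proves the lemma. ∎

**Lemma 5.** *If $N_t\le C$ and $s<t$, then*
$$V_t-V_s\le CN_t\,S(s,t),\tag{8}$$
$$V_t-V_{t-1}\le\eta_t\langle w_t-p_t,g_{t-1}\rangle_H+C\eta_tN_t(N_t+\nu_t).\tag{9}$$

*Proof.* Let $\varphi(a)=a+a^2/2$. For $\alpha\in\mathbb R_+^m$ put $d(\alpha)=\sum_j\alpha_jg^j_H$. The Lagrange dual function of the problem defining $V_\tau$ is
$$\Psi_\tau(\alpha)=-\sum_{i\in H}w_{i,\tau}\varphi(d_i(\alpha))-\sum_j\alpha_jc_j(b_\tau)\le V_\tau.$$
Take an optimal multiplier $\alpha$ at time $t$ and write $d=d(\alpha)$. Then $V_t=\Psi_t(\alpha)$ and $p_{i,t}=w_{i,t}(1+d_i)$. By Carathéodory's theorem, we may take $\alpha$ supported on linearly independent active constraints. Thus $\|\alpha\|\le C\|d\|\le CN_t$.

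We first show that for $1\le k'<k$,
$$\|d_{H_{k'}}\|\le CN_te^{-\lambda_t(v_{k'}-v_k)},\qquad\Big|\sum_{i\in H_{k'}}w_{i,t}\varphi(d_i)\Big|\le CN_t\beta_t.\tag{10}$$
The first bound follows from $w_{i,t}\ge ce^{\lambda_t(v_{k'}-v_k)}$ on $H_{k'}$. For the second, each active constraint $j$ satisfies
$$|\langle p_t,g^j\rangle_{H_{k'}}|=|\langle p_t,g^j\rangle_{H\setminus H_{k'}}+c_j(b_t)|\le Ce^{\lambda_t(v_{k'+1}-v_k)}.$$
The vector $d_{H_{k'}}$ lies in the span of the active $g^j_{H_{k'}}$. Its coefficients in a basis chosen among them are at most $C\|d_{H_{k'}}\|$ in absolute value. Therefore $|\langle p_t,d\rangle_{H_{k'}}|\le CN_t\beta_t$. Now use $w_{i,t}\varphi(d_i)=p_{i,t}d_i-w_{i,t}d_i^2/2$ and $\sum_{H_{k'}}w_{i,t}d_i^2\le N_t\|d_{H_{k'}}\|$ to obtain (10).

Put $\mu=\lambda_t-\lambda_s$, $\bar\mu=\min\{1,|\mu|\}$, $\zeta=(\xi_t-\xi_s)_H$ and $E=|\beta_t-\beta_s|+\|b_t-b_s\|$. Note that $\|\zeta\|\le C$ and $\bar\mu\beta_t\le CE$. We claim that
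$$V_t-V_s\le\langle w_t-p_t,\zeta\rangle_H+CN_t\big[\|\zeta\|(N_t+\|\zeta\|+\bar\mu)+E\big].\tag{11}$$

*Case $|\mu|\le1$.* We have
$$V_t-V_s\le\Psi_t(\alpha)-\Psi_s(\alpha)\le-\sum_{i\in H}(w_{i,t}-w_{i,s})\varphi(d_i)+CN_tE,$$
and
$$\frac{w_{i,t}-w_{i,s}}{w_{i,t}}=\big(1-e^{-\mu(u_i^*-v_k)}\big)+\zeta_i+O\big(\|\zeta\|(\|\zeta\|+|\mu|)\big).$$
The first term is $O(|\mu|)$, is constant on each level, and vanishes on $I_k$. By (10), it contributes at most $CN_t|\mu|\beta_t\le CN_tE$. The second contributes at most $\langle w_t-p_t,\zeta\rangle_H+V_t\|\zeta\|$. For the third, use $\sum_Hw_{i,t}|\varphi(d_i)|\le N_t+V_t\le CN_t$. This proves (11).

*Case $|\mu|>1$.* By Hoffman's bound and (10), there is $\alpha'\ge0$ with $d(\alpha')_{H_{k-1}}=0$ and $\|\alpha'-\alpha\|\le CN_t\beta_t$. (For $k=1$, take $\alpha'=\alpha$.) The weights on $I_k$ and the numbers $c_j(b_t)$ are bounded, so (10) gives $\Psi_t(\alpha)-\Psi_t(\alpha')\le CN_t\beta_t$. The first sum in $\Psi_\tau(\alpha')$ involves only rows in $I_k$, where $w_{i,\tau}=e^{\xi_{i,\tau}}$. Hence $\Psi_t(\alpha')-\Psi_s(\alpha')\le CN_t(\|\zeta\|+E)$. Together these give $V_t-V_s\le CN_t(\|\zeta\|+E)$, which implies (11) because $\bar\mu=1$.

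By (4) and (6), $\|\zeta\|+E\le CS(s,t)$, so (11) gives (8). If $s=t-1$, then $\zeta=\eta_t(g_{t-1})_H+O(\kappa_t)$ and $E\le C\eta_t\nu_t$. Also $\eta_t\bar\mu\le\eta_t^2+C\kappa_t$ by (4), and $\eta_t^2+\kappa_t\le\eta_t\nu_t$. Substituting these bounds into (11) gives (9). ∎

### 4.3 Proof of Theorem 2

Gap(0) is trivial, and Reg(0) follows from (5). The following three steps complete the induction. Each may use the Avg statements already proved.

**Step 1: Reg($k$) implies Avg($k+1$).** Apply (2) with $R=H_k^c$ and use Reg($k$):
$$\max_{i\notin H_k}\big(z_{i,T}-(T-1)v_{k+1}\big)+\sum_{t=2}^T\big(v_{k+1}-\langle\pi^k_t,u^*\rangle\big)+\sum_{t=2}^T\big(-f_k(\pi^k_t)\big)\le\frac C{\eta_T}.$$
Both sums have nonnegative terms. The maximum is at least $-C/\eta_T$, by Lemma 1 and, if $k\ge1$, Avg($k$). So each of the three quantities is at most $C/\eta_T$.

The bound on the maximum gives $w^{k+1}_{i,T}\le C$ outside $H_k$. In particular $\xi_{i,T}\le C$ on $I_{k+1}$, and Lemma 1 gives $\|(\xi_T)_{H_{k+1}}\|\le C$. Outside $H_k$, the vector $w_t^{k+1}$ is now a bounded multiple of $\pi_t^k$. Since $v_{k+1}-\langle\pi_t^k,u^*\rangle\ge\gamma\,\pi^k_t(H_{k+1}^c)$, the bounds on the two sums show that $\varepsilon_t^{k+1}$ and $-f_k(w_t^{k+1})$ are negligible.

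**Step 2: Avg($k$) and Gap($k-1$) imply Gap($k$).** Take $b_t=(w_t)_{H^c}$. Let $G$ consist of the stages $t\ge2$ at which $\nu_t\le1$ and the inequality in Gap($k-1$) holds. Its complement is negligible. The sequence $\nu_t'=\nu_t-f_{k-1}(w_t)$ is negligible, and it is bounded on $G$. For $t\in G$, Lemma 4 gives
$$N_t\le C\big(\sigma_t+(f_k-f_{k-1})(w_t)\big)\le C\nu_t'.$$
The function $f_k-f_{k-1}$ lies between $0$ and $\Gamma_k$, so it vanishes at $(p_t,b_t)$. It ignores the coordinates in $H_{k-1}$, so its value at $w_t$ is at most $\|(w_t-p_t)_{I_k}\|\le C\sqrt{V_t}$. Hence
$$N_t\le C(\sigma_t+\sqrt{V_t}).\tag{12}$$
Furthermore, $\langle(p_t,b_t),g_{t-1}\rangle\ge f_k(w_t)$ by the definition of $Q(b_t)$. With (7) and Lemma 4, this gives
$$\langle w_t-p_t,g_{t-1}\rangle_H\le C\sigma_t-\Gamma_k(w_t)\le C\sigma_t-c\sqrt{V_t}.$$

Fix a large constant $M\ge1$, and call $t\in G$ *active* if $\sqrt{V_t}>M\sigma_t$. At active stages we have $N_t\le C\sqrt{V_t}$, and (9) becomes
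$$V_t-V_{t-1}\le\eta_t\sqrt{V_t}\,\big(-c+C(N_t+\nu_t)\big).\tag{13}$$
Put $U_t=\max\{\sqrt{V_t},M\sigma_t\}$, which is bounded on $G$. Consider consecutive elements $s<t$ of $G$.

If $t$ is inactive, then $\sigma_\tau\le\sigma_{\tau-1}e^{\eta_\tau}$ gives
$$U_t-U_s\le M(\sigma_t-\sigma_s)\le M\sigma_t\sum_{\tau=s+1}^t\eta_\tau.$$

If $t$ is active, then $U_t-U_s\le\sqrt{V_t}-\sqrt{V_s}\le CS(s,t)$ by (8). If also $s=t-1$, then
$$U_t-U_{t-1}\le\eta_t(-c+C\nu'_t).$$
When $\sqrt{V_{t-1}}\le2\sqrt{V_t}$, this follows on dividing (13) by $\sqrt{V_t}+\sqrt{V_{t-1}}$. Otherwise it follows from $\sqrt{V_t}-\sqrt{V_{t-1}}<-\sqrt{V_t}<-\eta_t$.

Apply Lemma 3 with $\nu'$, taking $h_t=c$ at active stages and $h_t=0$ elsewhere. It shows that the active stages are negligible. At every inactive stage of $G$, (12) gives $\Gamma_k(w_t)\le N_t\le C\sigma_t$. This proves Gap($k$), and we fix its constant so that its inequality holds at all these stages.

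**Step 3: Avg($k$) and Gap($k$) imply Reg($k$), for $1\le k<K$.** Now take $b_t=0$. Lemma 1 gives $\varepsilon_t\ge ce^{-\lambda_t(v_k-v_{k+1})}$, that is,
$$\sigma_t\le C\varepsilon_t\sigma_t^{k+1}.\tag{14}$$
Let $G$ consist of the stages $t\ge2$ at which $\nu_t+\sigma_t^{k+1}\le1$ and the inequality in Gap($k$) holds. Its complement is negligible. On $G$ we have $\eta_t\le\sigma_t\le C\varepsilon_t$, and Lemma 4 gives $N_t\le C(\Gamma_k(w_t)+2\varepsilon_t)\le C\varepsilon_t$. So the potential $U_t=V_t/\varepsilon_t$ satisfies $U_t\le C\varepsilon_t\le C$ on $G$.

For $s<t$ in $G$,
$$U_t-U_s=\frac{V_t-V_s}{\varepsilon_t}+\frac{U_s}{\varepsilon_t}(\varepsilon_s-\varepsilon_t).\tag{15}$$
By (6), there is a constant $C_1\ge2$ such that $\varepsilon_{t-1}\le C_1\varepsilon_t$ for $t\in G$. If $\varepsilon_s\le C_1\varepsilon_t$, the last term of (15) is at most $C|\varepsilon_s-\varepsilon_t|$. Otherwise $U_t-U_s\le C\varepsilon_t\le C|\varepsilon_s-\varepsilon_t|$. In both cases, (6) and (8) give $U_t-U_s\le CS(s,t)$.

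Since $p_t\in Q(0)$, we have $\langle p_t,g_{t-1}\rangle_H\ge0$. Also $f_0(w_t)\le f_k(w_t)=\varepsilon_tf_k(\pi^k_t)$. Thus (7) gives
$$\langle w_t-p_t,g_{t-1}\rangle_H\le\langle w_t,g_{t-1}\rangle-\varepsilon_t\langle\pi^k_t,g_{t-1}\rangle\le C\sigma_t-\varepsilon_th^k_t.$$
Combining this with (6), (9), (14) and (15), we obtain
$$U_t-U_{t-1}\le\eta_t\big(C(\nu_t+\sigma_t^{k+1})-h_t^k\big)\qquad\text{if }t-1,t\in G.\tag{16}$$
As $h_t^k\le2$, Lemma 3 proves Reg($k$).

The induction ends with Avg($K$) and Gap($K$). Since $T(A\bar y_T-u^*)=\xi_T/\eta_T+g_T$, Theorem 2 follows. ∎

### 4.4 Proof of Theorem 1

**(c) implies (a), with the stated rate.** If $v_1-v_L<1$, apply Remark 1 with $K=L$, then Theorem 2 and Hoffman's bound. Otherwise $v_1=1$ and $v_L=0$. A game satisfying Assumption 1 has value 1 only if it has a row of ones. Deleting all such rows changes neither the best responses nor $Y^\circ$. The remaining game is nonempty and has value below 1, so the first case applies.

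**(a) implies (b).** Proper strategies are optimal and are not weakly dominated.

**(b) implies (c).** First consider
$$\begin{pmatrix}3/4&1\\3/4&0\end{pmatrix}.$$
The only optimal strategy of Player Y is column 1. Column 2 is the unique best response whenever $\eta_t\sum_{\tau<t}y_{2,\tau}<\ln3$. If $\sum_{\tau\le2T}y_{2,\tau}<1/\eta_T$, it is therefore played at all stages in $(T,2T]$. Hence $\sum_{\tau\le2T}y_{2,\tau}\ge\min\{T,1/\eta_T\}$. This proves the lower bound in Theorem 1, and shows that (b) forces $t\eta_t\to\infty$.

Now suppose that $t\eta_t\to\infty$, and that for some $c>1$ we have $T\eta_T\ge c^2\ln T$ for infinitely many $T$. Choose $D\in(1/c,1)$ and an integer $N\ge1$ such that $e^{-D\lambda_t}<1/3$ for $t>N$. Put $a=(1-D)/6$ and $\rho=a/(2N)$, and consider
$$\begin{pmatrix}a&-a&0&a+\rho\\-a&a&0&a-\rho\\-D&-D&-D-a&-D-4a\end{pmatrix}.$$
Adding a constant places all entries in $[0,1]$ and changes neither the play nor the equilibria. We work with the displayed matrix, whose value is 0. The weights $w_i=e^{\eta_tz_{i,t}}$ satisfy $w_1w_2\ge1$ and $w_3\le e^{-D\lambda_t}$.

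Column 4 is the unique best response at stage 1. After stage $N$, its weighted payoff exceeds that of column 3 by at least $a(1-3w_3)>0$. So, under any choice of pure best responses, it is played between 1 and $N$ times. For $t>N$, it follows that $(z_{1,t}-z_{2,t})/2\in[\rho,a/2]+a\mathbb Z$, and hence $|w_1-w_2|\ge2\rho\eta_t$. The weighted payoff of column 3 then exceeds the smaller of those of columns 1 and 2 by
$$a(|w_1-w_2|-w_3)\ge a(2\rho\eta_t-e^{-D\lambda_t}).$$

Take a large $T$ with $T\eta_T\ge c^2\ln T$. For $T/c+1\le t\le T$, we have $\eta_t\ge1/T$ and $e^{-D\lambda_t}\le T^{-cD}$. Since $cD>1$, column 3 is not played at any of these stages. Thus some limit point $y$ of the averages has $y_4=0$ and $y_3\le1/c$. If $y$ is optimal, then $Ay=(0,0,-D-ay_3)$, and column 3 weakly dominates it. This contradicts (b). ∎

### 4.5 Proof of Theorem 3

The schedule of Algorithm 1 is non-increasing and has $\limsup t\eta_t/\ln t=1/(2\ln2)<1$. By Remark 1, Section 4.3 applies with $K=L$. In particular, $\xi_t$ is bounded.

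It suffices to consider a late phase $\ell$, whose rate we denote by $\eta$. Put $\delta=e^{-\gamma\ell/6}$. In this phase $\ell/4-1\le\lambda_t\le\ell/2$. After its first stage we have $\kappa_t=0$, so $\beta_t$, $\varepsilon_t^k$, $\sigma_t^k$ and $\nu_t$ are all at most $C\delta$, at every level.

*The exceptional stages disappear.* We claim that for each $k$, the inequality in Gap($k$) holds at every stage of the phase after the first $C/\eta$. This is trivial for $k=0$. If it holds for $k-1$, then all these stages belong to the set $G$ of Step 2. The active stages are negligible, so an inactive one occurs within a further $C/\eta$ stages.

Suppose that $t-1$ is inactive and $t$ is active. Step 2 gives $U_t\le U_{t-1}+C\eta\le C\delta$, so $N_t\le C\delta$. For large $\ell$, (13) then gives $\sqrt{V_t}<\sqrt{V_{t-1}}\le M\sigma_{t-1}\le M\sigma_t$, a contradiction. So all later stages of the phase are inactive, which proves the claim.

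Since $1/\eta=o(2^\ell)$, all Gap inequalities hold throughout $[T',T]$. As $\Gamma_L=-f_0$ and $\lambda_T\ge\ell/2-1$,
$$v^*-\min_yx_T^TAy=v_1-\langle x_T,u^*\rangle+\Gamma_L(x_T)\le C(\beta_T+\eta)\le CT^{-\gamma/2}.$$

*The deviation $\xi_t$ almost stops moving.* Let $\zeta=\xi_T-\xi_{T'}$ and $\theta=\eta(T-T')\in[1,\ell]$. Then $A\hat y_T=u^*+\zeta/\theta$. Fix $0\le k<L$. Summing (16), or (5) when $k=0$, gives
$$\eta\sum_{t=T'+1}^Th_t^k\le C\ell\delta.$$
Let $\Phi(\xi)=\ln\sum_{i\in I_{k+1}}e^{\xi_i}$. We have $\|\nabla\Phi(\xi_t)-\pi_t^k\|\le C\delta$ and $f_k\le0$. Convexity therefore gives $\Phi(\xi_t)-\Phi(\xi_{t-1})\le\eta(h_t^k+C\delta)$, and so $\Phi(\xi_T)\le\Phi(\xi_{T'})+C\ell\delta$. Put $w=w_{T'}^{k+1}$. Exponentiating, and using $e^a-1\ge a+ca^2$ for bounded $a$, we get
$$\langle w,\zeta\rangle_{I_{k+1}}+c\|\zeta_{I_{k+1}}\|^2\le C\ell\delta.\tag{17}$$

By Hoffman's bound, there is $u\in P$ with $u_{H_k}=u^*_{H_k}$ and $\|u-u^*-\zeta/\theta\|\le C\|\zeta_{H_k}\|/\theta$. It satisfies $\langle w,u-u^*\rangle_{H_k^c}\ge f_0(w)\ge-C\delta$. The rows outside $H_{k+1}$ have total weight at most $C\delta$. Hence $\langle w,\zeta\rangle_{I_{k+1}}\ge-C(\ell\delta+\|\zeta_{H_k}\|)$, and (17) yields
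$$\|\zeta_{I_{k+1}}\|^2\le C(\ell\delta+\|\zeta_{H_k}\|).$$
Induction on $k$ gives $\|\zeta\|\le C(\ell\delta)^{1/2^L}$. Finally, $\ell\delta\le CT^{-\gamma/5}$ because $6\ln2<5$. Hoffman's bound completes the proof. ∎

### 4.6 Proof of Theorem 4

Choose a rational $D<1$ with $D\liminf t\eta_t/\ln t>1$. Then $E=\sup_te^{-D\lambda_t}/\eta_t$ is finite. Put $a=(1-D)/4$, and fix a rational $\rho\in(0,a/2]$ with $8\rho E<a^2$. These numbers depend only on the schedule.

Represent the machine by a directed graph on its states, with initial state $q_0$ and both counters initially zero. An increment instruction has one outgoing edge. A test has a decrement edge, used when the counter is positive, and a zero edge, used otherwise. Insert dummy states to remove loops. Join the halting state to a new state by two opposite *halting edges*.

The game has one row for each state and five auxiliary rows, named $0$, $(1,\pm)$ and $(2,\pm)$. Every auxiliary entry equals $-D-\rho$ plus a perturbation, which is zero unless specified. The columns are as follows.

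- An edge $q\to q'$ has entries $a(e_{q'}-e_q)$ on the state rows. If it changes counter $l$ by $s\in\{-1,1\}$, it has perturbations $\pm s\rho$ on rows $(l,\pm)$. Each halting edge has perturbation $-\rho$ on row 0.
- The *start column* has entries $ae_{q_0}$ on the state rows. Its perturbations are $\mp\rho/2$ on rows $(l,\pm)$ and $-a-2\rho$ on row 0.

The range of the entries is below 1, so a constant shift gives Assumption 1. We work with the unshifted matrix and the weights $w_i=e^{\eta_tz_{i,t}}$. Every auxiliary weight is at most $e^{-D\lambda_t}\le\min\{1,E\eta_t\}$.

The start column has the strictly smallest sum, so it is played first. We show by induction that at each stage $t\ge2$, the vector $z_t$ equals $ae_q$ on the state rows and
$$z_{(l,+),t}-z_{(l,-),t}=\rho(2n_l-1),$$
where $(q,n_1,n_2)$ is the current configuration of the machine.

Ignore for the moment the common auxiliary entry and the perturbations proportional to $\rho$. The edges leaving $q$ then all have weighted payoff $-a(e^{a\eta_t}-1)\le-a^2\eta_t$. Every other column has nonnegative weighted payoff; for the start column it is $a(w_{q_0}-w_0)\ge0$. The ignored perturbations change each payoff by at most $4\rho E\eta_t<a^2\eta_t/2$. So the best response is an edge leaving $q$. At a test, the payoff of the decrement edge minus that of the zero edge is $-\rho(w_{(l,+)}-w_{(l,-)})$. This is negative if $n_l\ge1$ and positive if $n_l=0$. Thus the unique best response executes the next instruction, which completes the induction.

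The game has value 0. Every optimal strategy avoids the start column and gives payoff 0 to all state rows. For such a strategy, the payoffs of rows $(l,\pm)$ are symmetric about $-D-\rho$, and that of row 0 is at most $-D-\rho$. Lexicographic optimality therefore requires all four counter rows to equal $-D-\rho$, and row 0 to be as small as possible. The unique solution $y^\circ$ is the uniform distribution on the two halting edges.

If the machine halts, these edges alternate forever. Otherwise they are never played. The theorem follows because halting of two-counter machines is undecidable [15]. ∎

## 5 Conclusion and Future Work

For payoffs in $[0,1]$ and non-increasing rates, the Hedge-myopic system selects the responder's proper strategies in every game exactly when $t\eta_t\to\infty$ and $\limsup t\eta_t/\ln t\le1$. The threshold has a simple interpretation. Hedge gives a mistake of cost $\Delta$ a probability of about $e^{-\Delta t\eta_t}$, and the responder is guaranteed to take that mistake into account when this probability is polynomially larger than the step $\eta_t$. Below the threshold, phases of constant rate turn logarithmic convergence into polynomial convergence.

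Our constants depend on the game, and one run refines only the responder's strategy. The exponent in Theorem 3 loses a factor of two at each level, and we do not know whether this loss is necessary. It would also be useful to find the corresponding thresholds for other regularizers and for sampled payoffs.

## References

[1] Jacob Abernethy, Robert E. Schapire, and Umar Syed. Lexicographic optimization: Algorithms and stability. *arXiv:2405.01387*, 2024.

[2] Gabriel P. Andrade, Rafael Frongillo, and Georgios Piliouras. No-regret learning in games is Turing complete. *arXiv:2202.11871*, 2022.

[3] James P. Bailey and Georgios Piliouras. Multiplicative weights update in zero-sum games. In *ACM Conference on Economics and Computation*, pages 321–338, 2018.

[4] Martino Bernasconi, Alberto Marchesi, and Francesco Trovò. Last-iterate convergence to trembling-hand perfect equilibria. *arXiv:2208.08238*, 2022.

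[5] Constantinos Daskalakis and Ioannis Panageas. Last-iterate convergence: Zero-sum games and constrained min-max optimization. *arXiv:1807.04252*, 2018.

[6] Melvin Dresher. *Games of Strategy: Theory and Applications*. Prentice-Hall, 1961.

[7] Yoav Freund and Robert E. Schapire. Adaptive game playing using multiplicative weights. *Games and Economic Behavior*, 29:79–103, 1999.

[8] Xinxiang Guo and Yifen Mu. DTHBR: An asymmetric NE-solving paradigm with last-iterate convergence for two-player zero-sum games.

[9] Xinxiang Guo, Yifen Mu, and Xiaoguang Yang. Periodicity in Hedge-myopic system and an asymmetric NE-solving paradigm for two-player zero-sum games. *arXiv:2403.04336*, 2024.

[10] Daisuke Hirota. When basin probabilities become noncomputable in replicator dynamics. *arXiv:2612.02944*, 2026.

[11] Alan J. Hoffman. On approximate solutions of systems of linear inequalities. *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

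[12] Adam Kalai and Santosh Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

[13] Luis Leal. Which Nash equilibrium? Solver-dependent selection on zero-sum Nash polytopes. *arXiv:2606.28308*, 2026.

[14] Peter Bro Miltersen and Troels Bjerre Sørensen. Computing proper equilibria of zero-sum games. In *Computers and Games*, 2006.

[15] Marvin Minsky. *Computation: Finite and Infinite Machines*. Prentice-Hall, 1967.

[16] Roger B. Myerson. Refinements of the Nash equilibrium concept. *International Journal of Game Theory*, 7:73–80, 1978.

[17] Saharon Rosset, Ji Zhu, and Trevor Hastie. Boosting as a regularized path to a maximum margin classifier. *Journal of Machine Learning Research*, 5:941–973, 2004.

[18] G. W. Stewart. On scaled projections and pseudoinverses. *Linear Algebra and its Applications*, 112:189–193, 1989.

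[19] Umar Syed. *Reinforcement Learning Without Rewards*. PhD thesis, Princeton University, 2010.

[20] Eric van Damme. *Stability and Perfection of Nash Equilibria*. Springer, second edition, 1991.

[21] Jan C. Willems. Dissipative dynamical systems, Part I: General theory. *Archive for Rational Mechanics and Analysis*, 45:321–351, 1972.
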